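# Total Variation Barcodes and Cheeger Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum of the total variation relaxation of (Szlam & Bresson, 2010) is the Cheeger constant. We ask whether the relaxation stays faithful above its minimum: which features of its energy landscape survive a constant factor increase of the energy? We show that only clusterings do. On any weighted graph, a homology class of degree $k-2$ of the sublevel sets that is born at energy $b$ and dies at energy $d>10b$ comes from $k$ optimal clusters. Moreover, $b$ and $d$ are the multiway Cheeger constants $h_k$ and $h_{k+1}$, up to a relative error of $10b/d$. Conversely, every gap $h_{k+1}>12h_k$ produces such a class. We then give a sharp additive bound for the lifetime of the remaining classes. In particular, a global minimizer can be reached from any point while raising the energy by at most the Cheeger constant.

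## 1. Introduction

Let $W$ be a nonnegative symmetric matrix of weights on a set $V$ of $n\ge2$ points, and write

$$\mathrm{Cut}(S)=\sum_{i\in S,\,j\notin S}W_{ij},\qquad |f|_{\mathrm{TV}}=\sum_{i<j}W_{ij}|f(i)-f(j)|.$$

The Cheeger constant $\mathcal C_*$ is the least value of $\mathcal C(S)=\mathrm{Cut}(S)/\min(|S|,|S^c|)$. It is shown in (Szlam & Bresson, 2010) that $\mathcal C_*$ is also the minimum, over nonconstant $f$, of

$$E(f)=\frac{|f|_{\mathrm{TV}}}{\|f-\mathrm m(f)\|_1},\tag{1}$$

where $\mathrm m$ is the median, and that minimizers can be thresholded to optimal cuts. This describes the lowest of the sublevel sets

$$X_t=\{f\text{ nonconstant}:E(f)\le t\}.$$

As $t$ grows, components, loops and higher cycles of $X_t$ appear and are later filled in. The *barcode* of $E$ records an interval $[b,d)$, called a bar, for each of them. In degree zero, $b$ is the energy of a local minimum and $d$ is the height of the pass leading out of it. We call a bar *long* if $d>10b$.

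For the quadratic energy used in spectral clustering, the barcode is classical; see (Loftus, 2026) for a statement in this language. It consists of the intervals $[\lambda_k,\lambda_{k+1})$ between Laplacian eigenvalues, one in each degree $k-2$. Choosing the number of clusters by the eigengap (von Luxburg, 2007) therefore means looking for a long bar. What one would like to detect is a gap between the multiway Cheeger constants

$$h_k=\min_{T_1,\dots,T_k}\ \max_i\frac{\mathrm{Cut}(T_i)}{|T_i|},\tag{2}$$

where the $T_i$ are disjoint and nonempty. Here $h_2=\mathcal C_*$, and we put $h_{n+1}=\infty$. By (Oveis Gharan & Trevisan, 2014), a gap between $h_k$ and $h_{k+1}$ yields $k$ clusters that are well connected inside. However, the comparison of $h_k$ with $\lambda_k$ loses a square root and a factor depending on $k$ (Lee et al., 2014), and the eigenvalues can miss an arbitrarily large gap (Section 4.3).

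Less is known about $E$. Its local minima were characterized combinatorially in (Bresson et al., 2012). For the closely related quotient $|f|_{\mathrm{TV}}/\|f\|_1$, the $k$th min-max value is an eigenvalue of the 1-Laplacian (Chang, 2016). It is at most $h_k$, and it has a lower bound in terms of nodal domains (Chang et al., 2017; Tudisco & Hein, 2018). The closest work to ours is (Zhang, 2021), which studies all the levels where the homology of the sublevel sets changes. It gives a finite model for these sets, and shows that such levels need not be min-max values. A mean-centered version of the model appears in (Fernández Goycoolea, 2026). To our knowledge, it has not been asked how long the extra homology can last, or what it says about the graph when it does.

We answer both questions. A long bar $[b,d)$ of degree $k-2$ satisfies

$$b\le h_k\le(1+10\epsilon)\,b,\qquad (1-5\epsilon)\,d\le h_{k+1}\le(1+4\epsilon)\,d,\qquad \epsilon=b/d,\tag{3}$$

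and such a bar exists whenever $h_{k+1}>12h_k$. With at most one exception, the bars of degree $k-2$ satisfy

$$d\le\min(10b,\ b+h_k),\tag{4}$$

and the term $b+h_k$ is attained for every $k$. Thus the eigengap heuristic becomes a theorem for total variation, with no square root and with constants independent of $k$ and of the graph.

Bounds of a similar kind are known for the length functional on loop spaces (Nabutovsky & Rotman, 2013) and for Lipschitz constants on certain mapping spaces (Block et al., 2025), with constants depending on the degree. Our proofs rest instead on uncrossing cuts.

## 2. Equivalence of long bars and Cheeger gaps

We use the coarea formula $|g|_{\mathrm{TV}}=\int\mathrm{Cut}(\{g>s\})\,ds$ and the standard inequality

$$\mathrm{Cut}(A\setminus B)+\mathrm{Cut}(B\setminus A)\le\mathrm{Cut}(A)+\mathrm{Cut}(B).\tag{5}$$

Both can be checked one edge at a time.

Write $\|g\|_T=\sum_{v\in T}|g(v)|$. A number $c$ is *a median* of $g$ on $T$ if each of the sets $\{g>c\}$ and $\{g<c\}$ contains at most half of $T$. The medians are the minimizers of $c\mapsto\|g-c\|_T$. They form an interval, whose midpoint $\mathrm m_T(g)$ is continuous in $g$. We take $\mathrm m=\mathrm m_V$.

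For $t\ge0$ put

$$Y_t=\{g\ne0:|g|_{\mathrm{TV}}\le t\|g\|_1\}.$$

The following facts are immediate.

**(a)** $f\in X_t$ if and only if $f-c\in Y_t$ for every constant $c$.

**(b)** If $g\in Y_t$ and $0$ is a median of $g$ on $V$, then $g\in X_t$.

Our first lemma is the finite model of (Zhang, 2021), adapted to (1). Let $K_t$ be the simplicial complex whose simplices are $\mathrm{conv}\{\chi_{S_1},\dots,\chi_{S_r}\}$, where $\emptyset\ne S_1\subsetneq\dots\subsetneq S_r\ne V$ and $\mathcal C(S_i)\le t$ for all $i$.

**Lemma 2.1.** *$X_t$ deformation retracts onto $K_t$.*

*Proof.* Write $f=\min f+\sum_S\beta_S\chi_S$, where $S$ ranges over proper nonempty subsets and $\beta_S=(\min_Sf-\max_{S^c}f)_+$. The coefficients are continuous in $f$, and the sets with $\beta_S>0$ form a chain. The numerator of (1) is $\sum\beta_S\mathrm{Cut}(S)$ and the denominator is $\sum\beta_S\min(|S|,|S^c|)$. So a nonconstant $f$ lies in $X_t$ exactly when

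$$\sum_S\beta_S\min(|S|,|S^c|)\,(\mathcal C(S)-t)\le0.$$

In that case some $S$ with $\beta_S>0$ has $\mathcal C(S)\le t$. Shrink to zero the constant term and the coefficients of the sets with $\mathcal C(S)>t$. Then rescale until $\sum\beta_S=1$. Both steps stay in $X_t$ and fix $K_t$. □

In particular, $X_t\subset X_{t+\delta}$ is a homotopy equivalence for small $\delta>0$, and the homotopy type changes only finitely often.

We use reduced homology, in degrees $j\ge0$, over any field. The structure theorem for persistence (Zomorodian & Carlsson, 2005) gives a finite list of bars $I=[b,d)$ of degree $j$, with $d\le\infty$, and classes $e_I(t)\in\tilde H_j(X_t)$ for $t\in I$. For each $t$ these classes form a basis. For $s\ge t$, inclusion sends $e_I(t)$ to $e_I(s)$ if $s\in I$, and to zero otherwise. Since $\dim K_t\le n-2$, every degree that occurs has the form $k-2$ with $2\le k\le n$.

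For each such $k$, fix sets $T_1,\dots,T_k$ attaining (2). We next show that one of them is far from every function of low energy. The proof denoises each $\chi_{T_i}$ with the TV/$L^1$ model of (Chan & Esedoḡlu, 2005), and uncrosses the results as one does for isolating cuts (Dahlhaus et al., 1994).

**Lemma 2.2.** *There is $T\in\{T_1,\dots,T_k\}$ such that, for all $g:V\to\mathbb R$,*

$$|g|_{\mathrm{TV}}\ge h_k\left(\|g\|_T-\|g\|_{T^c}\right).\tag{6}$$

*Proof.* Put $p_i=1-2\chi_{T_i}$ and

$$F_i(S)=\mathrm{Cut}(S)+h_k\sum_{v\in S}p_i(v).$$

Let $S_i$ be a minimizer of $F_i$ over all subsets of $V$, chosen with $|S_i|$ least. For $i\ne j$ we have $p_i+p_j\ge0$, because $T_i$ and $T_j$ are disjoint. Together with (5), this gives

$$F_i(S_i\setminus S_j)+F_j(S_j\setminus S_i)\le F_i(S_i)+F_j(S_j).$$

Thus $S_i\setminus S_j$ also minimizes $F_i$, and so $S_i\cap S_j=\emptyset$.

If $F_i(S_i)<0$ for every $i$, then the $S_i$ are $k$ disjoint nonempty sets with $\mathrm{Cut}(S_i)<h_k|S_i|$. This contradicts (2), so some $F_i$ is nonnegative on all sets. Take $T=T_i$ and integrate $F_i(\{|g|>s\})\ge0$ over $s>0$. The result is (6) with $|g|$ in place of $g$. Taking absolute values does not increase total variation, so (6) follows. □

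**Lemma 2.3.** *Let $h=h_k$ with $2\le k\le n$, and let $0\le t<h$. Then the inclusion $X_t\subset X_{t'}$ is homotopic to a constant, where*

$$t'=h\,\frac{h+3t}{h-t}.$$

*Proof.* Take $T$ from Lemma 2.2. Setting $g\equiv1$ in (6) gives $|T|\le|T^c|$, so $\chi_T\in X_h\subset X_{t'}$.

Let $g\in Y_t$ and $s\ge0$, and put $\alpha=\|g\|_T$, $\beta=\|g\|_{T^c}$ and $\gamma=\|g+s\|_T$. By (6) we have $h(\alpha-\beta)\le t(\alpha+\beta)$, that is,

$$\alpha\le\frac{h+t}{h-t}\,\beta.$$

In particular $\beta>0$, so $g+s\chi_T\ne0$. Since $s|T|\le\alpha+\gamma$,

$$|g+s\chi_T|_{\mathrm{TV}}\le t(\alpha+\beta)+h(\alpha+\gamma)\le\left(t+\frac{(h+t)^2}{h-t}\right)\beta+h\gamma=t'\beta+h\gamma.$$

The right side is at most $t'(\beta+\gamma)=t'\|g+s\chi_T\|_1$. Hence $g+s\chi_T\in Y_{t'}$.

By (a), it follows that $f+s\chi_T\in X_{t'}$ for all $f\in X_t$ and $s\ge0$. As $X_{t'}$ is a cone, it contains the segment from $f$ to $\chi_T$. These segments give the homotopy. □

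This lemma is effective when some $h_k$ is a moderate multiple of $t$. The next two handle the case where $t$ lies in a gap.

**Lemma 2.4.** *If $0\le t<h_{k+1}-2h_k$, then no $g\in Y_t$ has $0$ as a median on each of $T_1,\dots,T_k$.*

*Proof.* If $k=n$, the $T_i$ are the single points and such a $g$ vanishes. Otherwise let $\tau=h_{k+1}-2h_k>0$. We claim that

$$\mathrm{Cut}(S)\ge\tau|S|\quad\text{whenever }|S\cap T_i|\le|T_i|/2\text{ for all }i.$$

Applying the claim to $\{g>s\}$ and $\{g<-s\}$ and integrating over $s>0$ gives $|g|_{\mathrm{TV}}\ge\tau\|g\|_1$, which proves the lemma.

Let $S$ be a smallest counterexample to the claim. The $k+1$ sets $S,T_1\setminus S,\dots,T_k\setminus S$ are disjoint and nonempty, and $\mathrm{Cut}(S)<h_{k+1}|S|$. So for some $i$,

$$\mathrm{Cut}(T_i\setminus S)\ge h_{k+1}|T_i\setminus S|.$$

Since $h_{k+1}>h_k$, the set $S$ meets $T_i$. Also $\mathrm{Cut}(T_i)\le h_k|T_i|\le2h_k|T_i\setminus S|$. By (5),

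$$\mathrm{Cut}(S\setminus T_i)\le\mathrm{Cut}(S)-\tau|T_i\setminus S|<\tau|S|-\tau|S\cap T_i|=\tau|S\setminus T_i|.$$

Thus $S\setminus T_i$ is a smaller counterexample, a contradiction. □

We now build the sphere spanned by the clusters. Let $Z_k$ be the set of nonconstant vectors in $\mathbb R^k$. It is homotopy equivalent to $S^{k-2}$. Put $U=\bigcup T_i$ and

$$L(z)=\sum_iz_i\chi_{T_i},\qquad \mu(z)=\mathrm m_U(L(z)),\qquad \iota(z)=L(z-\mu(z)).$$

By the triangle inequality, $L(z)\in Y_{h_k}$ for all $z\ne0$. The function $\iota(z)$ has median $0$ on $U$ and vanishes elsewhere, so $0$ is a median on $V$. By (b), $\iota$ maps $Z_k$ continuously into $X_{h_k}$.

A *center* on $T$ is a continuous real function $u$ of the restriction $g|_T$ with $u(\alpha g+c)=\alpha u(g)+c$ for all real $\alpha$ and $c$. The median $\mathrm m_T$ is an example.

**Lemma 2.5.** *Let $u=(u_1,\dots,u_k)$, where $u_i$ is a center on $T_i$. Let $t'\ge\max(t,h_k)$, and suppose that*

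$$t\|g\|_{T_i}+h_k|a||T_i|\le t'\|g+a\|_{T_i}\tag{7}$$

*for all $i$, all $g$, and all real $a$ with $a\,u_i(g)\ge0$. Then the inclusion of $\{f\in X_t:u(f)\in Z_k\}$ in $X_{t'}$ is homotopic to $\iota\circ u$.*

*Proof.* For $g\in Y_t$ with $u(g)\ne0$, and for $0\le s\le1$, put

$$G_s(g)=(1-s)g+sL(u(g)).$$

Then $u(G_s(g))=u(g)$, so $G_s(g)\ne0$. Apply (7) to $(1-s)g$ with $a=su_i(g)$, and use $t\le t'$ outside $U$. This gives

$$|G_s(g)|_{\mathrm{TV}}\le t\|(1-s)g\|_1+h_k\sum_is|u_i(g)||T_i|\le t'\|G_s(g)\|_1.$$

Thus $G_s(g)\in Y_{t'}$.

Now let $f\in X_t$ with $u(f)\in Z_k$. By (a), the preceding paragraph applies to $g=f-c$ for every $c$. We choose $c$ so that (b) applies as well. Let $f_s$ equal $(1-s)f+su_i(f)$ on $T_i$ and $f$ outside $U$, and put $c_s=\mathrm m(f_s)$. Then $G_s(f-c_s)$ equals $f_s-c_s$ on $U$ and $(1-s)(f_s-c_s)$ outside $U$. So it has $0$ as a median, and it lies in $X_{t'}$.

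At $s=0$ this path is at $f-\mathrm m(f)$, which is joined to $f$ by adding constants. At $s=1$ it is at $L(u(f)-c_1)$.

As $c$ increases, the set where $L(u(f)-c)$ is positive shrinks and the set where it is negative grows. So the values of $c$ for which this function has $0$ as a median form an interval. The interval contains $c_1$ and $\mu(u(f))$. Moving $c$ linearly from the first to the second stays in $X_{h_k}$ by (b), and ends at $\iota(u(f))$. All these paths depend continuously on $f$. □

The medians $u_i=\mathrm m_{T_i}$ satisfy (7) with

$$t'=t+2h_k.\tag{8}$$

Indeed, suppose $a\,\mathrm m_T(g)\ge0$. Then $0$ lies between $-a$ and $\mathrm m_T(g)$, so $\|g\|_T\le\|g+a\|_T$ by convexity. Also $|g+a|\ge|a|$ on at least half of $T$, so $|a||T|\le2\|g+a\|_T$.

For $s\ge h_k$, let $\sigma_k(s)\in\tilde H_{k-2}(X_s)$ be the image under $\iota$ of a fixed generator of $\tilde H_{k-2}(Z_k)$. Call a bar $I=[b,d)$ of degree $k-2$ *principal* if $\sigma_k(s)$ is a nonzero multiple of $e_I(s)$ for some $s$. From that level on, $\sigma_k$ involves no other basis element. Hence there is at most one principal bar in each degree, and $\sigma_k(d)=0$ if $d<\infty$. Also $b\le h_k$, since $e_I$ must already occur in the expansion of $\sigma_k(h_k)$.

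**Theorem 2.6.** *The following hold for every weighted graph.*

1. *For every $t$, the inclusion $X_t\subset X_{10t}$ is homotopic to a constant or to a map that factors through a sphere. In particular, among the bars of all degrees, at most one contains $[t,10t]$.*
2. *Every long bar is principal. If it has degree $k-2$, it satisfies (3).*
3. *If $2\le k\le n$ and $h_{k+1}>3h_k$, then some bar of degree $k-2$ contains $[h_k,\,h_{k+1}-2h_k)$. This bar is long if $h_{k+1}>12h_k$.*

*Proof.* Throughout, $u$ is the vector of medians on the $T_i$. By Lemma 2.4 and (a),

$$u(X_s)\subset Z_k\quad\text{for }0\le s<h_{k+1}-2h_k.\tag{9}$$

The map $u\circ\iota$ sends $z$ to $z-\mu(z)$, so it is homotopic to the identity of $Z_k$. Therefore

$$\sigma_k(s)\ne0\quad\text{for }h_k\le s<h_{k+1}-2h_k.\tag{10}$$

Some bar in the expansion of $\sigma_k(h_k)$ must then contain this whole interval. This proves part 3.

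For part 1 we may assume that $X_t$ is nonempty, so $t\ge h_2$. Let $k\ge2$ be the largest index with $h_k\le2t$, and let $h=h_{k+1}>2t$.

Suppose first that $h\le5t$. Then $(h-2t)(h-5t)\le0$, which is the same as $h(h+3t)\le10t(h-t)$. By Lemma 2.3, the inclusion is homotopic to a constant.

Suppose instead that $h>5t$. Then $t<h_{k+1}-2h_k$. By (8), (9) and Lemma 2.5, the inclusion $X_t\subset X_{5t}$ is homotopic to $\iota\circ u$, which factors through $Z_k\simeq S^{k-2}$. This proves part 1.

For part 2, let $I=[b,d)$ be long, and run this argument with $t=b$. The class $e_I(b)$ survives in $X_{10b}$, so the second case occurs. Thus

$$h_k\le2b,\qquad h_{k+1}>5b,$$

and $e_I(5b)$ lies in the image of $\iota_*$. So $I$ has degree $k-2$ and is principal. In particular $b\le h_k$, and (10) gives

$$d\ge h_{k+1}-2h_k\ge h_{k+1}-4b.$$

If $k=n$, this says that $d=h_{k+1}=\infty$. If $k<n$, Lemma 2.3 with $h=h_{k+1}>5b$ gives

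$$d\le h+\frac{4bh}{h-b}\le h_{k+1}+5b.$$

Finally, if $b<h_k$, Lemma 2.3 with $h=h_k$ gives

$$d\,(h_k-b)\le h_k(h_k+3b)\le10b^2.$$

Together these are the inequalities (3). □

**Remark 1.** *The theorem also describes the Rayleigh quotient of the 1-Laplacian, whose sublevel sets are the $Y_t$. The two halves $\{g\in Y_t:\pm\mathrm m(g)\ge0\}$ are star-shaped about the constants $\pm1$, by the first inequality after (8). Their intersection is $\{f\in X_t:\mathrm m(f)=0\}$, a deformation retract of $X_t$. All these sets are finite unions of polyhedral cones with the origin removed, so the Mayer–Vietoris sequence gives*

$$\tilde H_{j+1}(Y_t)\cong\tilde H_j(X_t)\qquad(j\ge0),\tag{11}$$

*compatibly with inclusions. The bars are therefore the same, one degree higher.*

**Remark 2.** *The proofs in this section and the next are unchanged if points carry positive masses, with sizes, norms and medians weighted accordingly. This covers normalization by degrees.*

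## 3. A sharp bound for the remaining bars

By Theorem 2.6, a bar that is not principal has $d\le10b$. In this section we show that it also has $d\le b+h_k$, which is much stronger when the graph has $k$ good clusters. Using (8) would lose a factor of two, so we first replace the median by a better center.

### 3.1. Trimmed means

Let $q:(0,1)\to\mathbb R$ be the nondecreasing rearrangement of $g|_T$, in which each point of $T$ occupies length $1/|T|$. For $0<\theta<1$, divide $(0,1)$ into consecutive intervals $J_-,J_0,J_+$ of lengths $(1-\theta)/2$, $\theta$ and $(1-\theta)/2$. The trimmed mean $\mathrm m_T^\theta(g)$ is the average of $q$ over $J_0$. It is a center on $T$.

**Lemma 3.1.** *If $a\,\mathrm m_T^\theta(g)\ge0$, then*

$$(1-\theta)\|g\|_T+\theta|a||T|\le\|g+a\|_T.$$

*Proof.* By symmetry, assume $a\ge0$ and $\mathrm m_T^\theta(g)\ge0$. We must show that $\int|q+a|\ge(1-\theta)\int|q|+\theta a$. Put

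$$P=\int_{J_0}q_+,\qquad N=\int_{J_0}q_-,\qquad D=\int_{J_-\cup J_+}|q|,$$

so that $P\ge N\ge0$.

If $N=0$, adding $a$ raises $|q|$ by $a$ almost everywhere on $J_0\cup J_+$, and lowers it by at most $a$ on $J_-$. Hence $\int|q+a|\ge\int|q|+\theta a$.

If $N>0$, then $A=\sup_{J_0}q$ and $B=-\inf_{J_0}q$ are both positive, with $q\ge A$ on $J_+$ and $q\le-B$ on $J_-$. The parts of $J_0$ where $q$ is positive and negative have lengths at least $P/A$ and $N/B$. Thus

$$D\ge\frac{1-\theta}2(A+B),\qquad \theta\ge\frac PA+\frac NB\ge\frac{4N}{A+B}.$$

Multiplying gives $\theta D\ge2(1-\theta)N$. Now

$$\int|q+a|\ge\int_{J_0\cup J_+}(q+a)-\int_{J_-}(q+a)=D+P-N+\theta a.$$

Since $\int|q|=D+P+N$, it remains to note that

$$D+P-N-(1-\theta)(D+P+N)=\theta D-2(1-\theta)N+\theta(P-N)\ge0.\qquad\square$$

### 3.2. Lengths of bars

**Theorem 3.2.** *Every bar of degree $k-2$ that is not principal has length at most $h_k$. Furthermore, every nonconstant $f$ can be joined to a global minimizer of $E$ by a path along which*

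$$E\le E(f)+\mathcal C_*.$$

*Proof.* Let $K\subset X_b$ be a finite simplicial complex of dimension at most $k-2$, and let $t>b$. We claim that the inclusion $K\subset X_{t+h_k}$ is homotopic to a map that factors through $\iota$.

If $h_k>0$, take $u_i=\mathrm m_{T_i}^\theta$ with $\theta=h_k/(t+h_k)$. If $h_k=0$, take medians. By Lemma 3.1 or by (8), condition (7) holds with $t'=t+h_k$.

The constant vectors have codimension $k-1>\dim K$ in $\mathbb R^k$. Approximate $u|_K$ by a piecewise linear map and add a small generic vector. This gives an arbitrarily small continuous $a:K\to\mathbb R^k$ with $u(f)+a(f)\in Z_k$ for all $f\in K$. Put

$$\phi(f)=f+L(a(f)).$$

The set $K$ is compact, and $E$ is continuous on the open set of nonconstant functions. So for small $a$, the straight line homotopy from the inclusion to $\phi$ stays in $X_t$. Since $u(\phi(f))=u(f)+a(f)\in Z_k$, Lemma 2.5 shows that $\phi$ is homotopic in $X_{t+h_k}$ to $\iota\circ u\circ\phi$. This proves the claim.

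Now let $I=[b,d)$ have degree $k-2$ and $d>b+h_k$. Choose $t>b$ with $t+h_k<d$. By Lemma 2.1, $e_I(b)$ is carried by the $(k-2)$-skeleton of $K_b$. By the claim, the nonzero class $e_I(t+h_k)$ is a multiple of $\sigma_k(t+h_k)$. So $I$ is principal.

For the last statement, take $k=2$, $K=\{f\}$ and $b=E(f)$. The claim joins $f$ within $X_{t+h_2}$ to a point of $X_{h_2}$, which is a global minimizer. For $t$ close to $b$, the inclusion $X_{b+h_2}\subset X_{t+h_2}$ is a homotopy equivalence. So the two points are already joined in $X_{b+h_2}$. □

Theorems 2.6 and 3.2 together give (4).

## 4. Examples

### 4.1. The four-cycle

Give the edges of a four-cycle the weights $w,1,w,1$ in order, where $w\ge1$. Two complementary pairs of adjacent points have $\mathcal C=1$, and the other two have $\mathcal C=w$. Every other set has $\mathcal C=w+1$. The four pairs are not nested, so by Lemma 2.1 the bars of degree zero are

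$$[1,w+1),\qquad[w,w+1),\qquad[w,w+1).$$

Here $\mathcal C_*=1$. A local minimum can therefore be worse than the optimum by any factor, and both bounds in Theorem 3.2 are attained. The case $w=1$ shows that the constant $10$ in Theorem 2.6(1) cannot be replaced by a number below $2$.

No such bound holds for a search that moves one point at a time. Attach a new point to each corner of the cycle by an edge of weight $M$. Then $\mathcal C_*\le1/2$. From a cut that separates none of these four pairs, any single move leads to $\mathcal C\ge M/4$, and $M$ is arbitrary.

### 4.2. Higher degrees

Add an isolated point $v$ to a graph, and let $Y_t'$ be the analogue of $Y_t$ for the new graph. The halves $\{g\in Y_t':\pm g(v)\ge0\}$ are star-shaped about $\pm\chi_v$, and they meet in $Y_t$. By Mayer–Vietoris and (11), each bar of $E$ moves up one degree and keeps its endpoints.

Adding $k-2$ isolated points to the four-cycle thus gives three bars of degree $k-2$, two of which have length exactly $1$. In this graph $h_k\le1$, so Theorem 3.2 is sharp for every $k$.

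Assuming connectedness does not improve the constant. Adding $\delta$ to all weights changes $E$ and $h_k$ by at most $\delta n$. By the stability theorem (Cohen-Steiner et al., 2007), the endpoints of these bars then move by at most $\delta n$.

### 4.3. The ladder

Take two paths of $\ell\ge2$ points with unit weights, and join corresponding points by edges of weight $\ell^{-2}$. Separating the paths gives $h_2\le\ell^{-2}$. Among any three disjoint nonempty sets, one cuts an edge of a path, so $h_3\ge1/(2\ell)$. By Theorem 2.6, for large $\ell$ the energy $E$ has a bar of degree zero with $d/b\ge\ell/2-2$.

The Laplacian eigenvalues are $\lambda_2=2\ell^{-2}$ and $\lambda_3=4\sin^2(\pi/2\ell)$, so $\lambda_3/\lambda_2<5$. Theorem 2.6(3) therefore has no analogue for the quadratic energy.

## 5. Conclusions

The exactness of the total variation relaxation extends beyond its minimum. Its long bars correspond to gaps between multiway Cheeger constants, their degrees give the number of clusters, and their endpoints give the constants with a relative error that vanishes as the gap grows. Its poor local minima are no deeper than the Cheeger constant. These results are structural: the deformations use optimal clusters, so they do not give an algorithm for finding them.

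Two questions remain open. The best constant in Theorem 2.6(1) lies between $2$ and $10$, and we have not determined it. We also do not know whether a universal constant bounds $d/b$ for the finite bars after $f$ and $-f$ are identified, since the contraction in Lemma 2.3 does not respect that symmetry.

## References

Block, J., Manin, F., and Weinberger, S. Persistent homology of function spaces. arXiv:2505.16907, 2025.

Bresson, X., Laurent, T., Uminsky, D., and von Brecht, J. H. Convergence and energy landscape for Cheeger cut clustering. In *Advances in Neural Information Processing Systems 25*, pp. 1385–1393, 2012.

Chan, T. F. and Esedoḡlu, S. Aspects of total variation regularized $L^1$ function approximation. *SIAM Journal on Applied Mathematics*, 65(5):1817–1837, 2005.

Chang, K. C. Spectrum of the 1-Laplacian and Cheeger's constant on graphs. *Journal of Graph Theory*, 81(2):167–207, 2016.

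Chang, K. C., Shao, S., and Zhang, D. Nodal domains of eigenvectors for 1-Laplacian on graphs. *Advances in Mathematics*, 308:529–574, 2017.

Cohen-Steiner, D., Edelsbrunner, H., and Harer, J. Stability of persistence diagrams. *Discrete & Computational Geometry*, 37:103–120, 2007.

Dahlhaus, E., Johnson, D. S., Papadimitriou, C. H., Seymour, P. D., and Yannakakis, M. The complexity of multiterminal cuts. *SIAM Journal on Computing*, 23(4):864–894, 1994.

Fernández Goycoolea, J. The centered $\ell_1$ min-max spectrum of a graph. arXiv:2612.18389, 2026.

Lee, J. R., Oveis Gharan, S., and Trevisan, L. Multiway spectral partitioning and higher-order Cheeger inequalities. *Journal of the ACM*, 61(6), 2014.

Loftus, M. Persistence diagrams of random matrices via Morse theory: universality and a new spectral diagnostic. arXiv:2603.27903, 2026.

Nabutovsky, A. and Rotman, R. Length of geodesics and quantitative Morse theory on loop spaces. *Geometric and Functional Analysis*, 23:367–414, 2013.

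Oveis Gharan, S. and Trevisan, L. Partitioning into expanders. In *Proceedings of the 25th ACM-SIAM Symposium on Discrete Algorithms*, 2014.

Szlam, A. and Bresson, X. Total variation and Cheeger cuts. In *Proceedings of the 27th International Conference on Machine Learning*, 2010.

Tudisco, F. and Hein, M. A nodal domain theorem and a higher-order Cheeger inequality for the graph $p$-Laplacian. *Journal of Spectral Theory*, 8(3):883–908, 2018.

von Luxburg, U. A tutorial on spectral clustering. *Statistics and Computing*, 17(4):395–416, 2007.

Zhang, D. Homological eigenvalues of graph $p$-Laplacians. arXiv:2110.06054, 2021.

Zomorodian, A. and Carlsson, G. Computing persistent homology. *Discrete & Computational Geometry*, 33(2):249–274, 2005.
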